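\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bb}{{\boldsymbol b}}
\newcommand{\n}{{\boldsymbol n}}

\begin{document}

\title[Bilinear control of the Keller--Segel logistic model]
{Bilinear optimal control of the Keller--Segel logistic model in $2D$ domains:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorems of Braz e Silva, Guill\'en-Gonz\'alez,
Perusato and Rodr\'{\i}guez-Bellido on the Keller--Segel system with logistic
damping in a bounded planar $C^2$ domain, with nonnegative data and a bilinear
control in $L^p$, $2<p<3$. These are the existence and uniqueness of weak
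solutions, the existence of an optimal control when controls are penalized or
range over a bounded set, and the first-order optimality system, whose printed
form we correct. One linear lemma, proved by H\"older's inequality and a Neumann
series, takes the place of three Leray--Schauder arguments, a uniqueness estimate
and an abstract multiplier theorem.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{The controlled model}
Let $\Omega\subset\mathbb R^2$ be a bounded domain of class $C^2$, let
$\Omega_c\subset\Omega$ be measurable, and put $Q=(0,T)\times\Omega$ and
$Q_c=(0,T)\times\Omega_c$, where $0<T<\infty$. Given $\kappa,r\in\mathbb R$ and
$\mu>0$, consider
\begin{equation}\label{KS}
\left\{\begin{array}{rcll}
\partial_tu-\Delta u+\kappa\nabla\cdot(u\nabla v)&=&ru-\mu u^2&\text{in }Q,\\
\partial_tv-\Delta v+v&=&u+fv&\text{in }Q,\\
\partial_\n u=\partial_\n v&=&0&\text{on }(0,T)\times\partial\Omega,\\
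(u,v)(0)&=&(u_0,v_0)&\text{in }\Omega.
\end{array}\right.
\end{equation}
The unknowns are a cell density $u$ and a chemical concentration $v$. The control
$f$ is a function on $Q_c$, always extended by zero to $Q$.

An exponent $2<p<3$ is fixed throughout. The spaces denoted by $L^{2+}$,
$W^{1+,2+}$ and $X_{2+}$ in \cite{BGPR} are our $L^p$, $W^{2-2/p,p}$ and $X_p$.
For $q\in\{2,p\}$ let
\begin{align*}
W_2&=\{u\in C([0,T];L^2)\cap L^2(0,T;H^1):\ \partial_tu\in L^2(0,T;(H^1)')\},\\
X_q&=\{v\in C([0,T];W^{2-2/q,q})\cap L^q(0,T;W^{2,q}):\
\partial_tv\in L^q(Q),\ \partial_\n v=0\},
\end{align*}
each normed by the sum of the three norms in its definition. An equation for an
unknown in $W_2$ is read in $L^2(0,T;(H^1)')$, with the convention
\begin{equation}\label{div}
\langle\nabla\cdot\boldsymbol g,\varphi\rangle
=-\int_\Omega\boldsymbol g\cdot\nabla\varphi\quad(\varphi\in H^1(\Omega)),
\qquad\Delta=\nabla\cdot\nabla,
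\end{equation}
which incorporates the boundary condition. An equation for an unknown in $X_q$
holds almost everywhere.

\begin{definition}\label{def}
A \emph{weak solution} of \eqref{KS} is a pair $(u,v)\in W_2\times X_p$ of
nonnegative functions that satisfies \eqref{KS} in this sense.
\end{definition}

Let $\mathcal F\subset L^p(Q_c)$ be nonempty, closed and convex. Let
$\mathcal S_{ad}$ be the set of triples $(u,v,f)$ in which $f\in\mathcal F$ and
$(u,v)$ is a weak solution with control $f$. Given $u_d,v_d\in L^2(Q)$ and
$\gamma_u,\gamma_v,\gamma_f\ge0$, the control problem is to minimize over
$\mathcal S_{ad}$ the cost
\begin{equation}\label{cost}
J(u,v,f)=\frac{\gamma_u}2\|u-u_d\|_{L^2(Q)}^2+\frac{\gamma_v}2\|v-v_d\|_{L^2(Q)}^2
+\frac{\gamma_f}p\|f\|_{L^p(Q_c)}^p .
\end{equation}
A \emph{local optimal solution} is a local minimizer of $J$ on $\mathcal S_{ad}$
for the norm of $W_2\times X_p\times L^p(Q_c)$.

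\subsection{Previous results}
The three theorems below are due to Braz e Silva, Guill\'en-Gonz\'alez, Perusato
and Rodr\'{\i}guez-Bellido \cite{BGPR}, who adapt a scheme used in \cite{GMR} for
strong solutions of a chemo-repulsion model. They apply the Leray--Schauder
theorem to the state system, to the linearized system and to the adjoint system.
Each application needs an auxiliary operator, its continuity and compactness, and
energy estimates for its fixed points. A further energy estimate gives uniqueness
of the state. The multiplier is produced by the Zowe--Kurcyusz theorem \cite{ZK}
and afterwards identified with a regular solution of the adjoint system.

We know of no other proof of these theorems, but related models have been treated
since. The closest in method is \cite{GMRV}, on chemo-repulsion in $3D$. There the
implicit function theorem replaces the multiplier theorem, while the state is
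constructed by regularization and the Leray--Schauder theorem. In \cite{SWY} the
control acts on the sensitivity of the $2D$ logistic model, and the proofs use
regularization, Schauder's theorem and Lagrange multipliers. Perturbation of
maximal regularity is combined with the implicit function theorem, for an
uncontrolled Keller--Segel system, in \cite{HMR}. To our knowledge, the idea of
one general linear system covering both the linearized and the adjoint problem
already appears in \cite{GV}, for a consumption model.

\subsection{Main contributions of the paper}
Our contribution is a simpler proof of Theorems 1.2--1.4 of \cite{BGPR}. In all
three statements the assumptions above are in force, and
\[
u_0\in L^2(\Omega),\qquad v_0\in W^{2-2/p,p}(\Omega),\qquad u_0,v_0\ge0 .
\]

\begin{theorem}\label{T1}
For each $f\in L^p(Q_c)$, problem \eqref{KS} has exactly one weak solution. If
$\|u_0\|_{L^2}+\|v_0\|_{W^{2-2/p,p}}+\|f\|_{L^p(Q_c)}\le R$, then
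\begin{equation}\label{bound}
\|(u,v)\|_{W_2\times X_p}\le K(r,\mu,\kappa,\Omega,T,p,R).
\end{equation}
\end{theorem}

\begin{theorem}\label{T2}
If $\gamma_f>0$ or $\mathcal F$ is bounded in $L^p(Q_c)$, then $J$ attains its
minimum on $\mathcal S_{ad}$.
\end{theorem}

The notion of Lagrange multiplier in the next theorem is that of \cite{BGPR}; it
is recalled in Section \ref{S5}.

\begin{theorem}\label{T3}
Every local optimal solution $(\tilde u,\tilde v,\tilde f)$ has exactly one
Lagrange multiplier $(\lambda,\eta)$. It belongs to $X_2\times W_2$, it is the only
solution in that space of
\begin{equation}\label{adj}
\left\{\begin{array}{l}
-\partial_t\lambda-\Delta\lambda-\kappa\nabla\tilde v\cdot\nabla\lambda
+(2\mu\tilde u-r)\lambda-\eta=\gamma_u(\tilde u-u_d)\quad\text{in }Q,\\[2pt]
-\partial_t\eta-\Delta\eta+\kappa\nabla\cdot(\tilde u\nabla\lambda)
+(1-\tilde f)\eta=\gamma_v(\tilde v-v_d)\quad\text{in }Q,\\[2pt]
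\lambda(T)=\eta(T)=0\ \text{ in }\Omega,\qquad
\partial_\n\lambda=\partial_\n\eta=0\ \text{ on }(0,T)\times\partial\Omega,
\end{array}\right.
\end{equation}
and it satisfies
\begin{equation}\label{VI}
\int_{Q_c}\big(\gamma_f|\tilde f|^{p-2}\tilde f+\tilde v\eta\big)(f-\tilde f)\ge0
\qquad\text{for all }f\in\mathcal F.
\end{equation}
\end{theorem}

\begin{remark}
System \eqref{adj} differs from display (1.4) in the arXiv version of \cite{BGPR},
which omits the term $(2\mu\tilde u-r)\lambda$ and has $-\kappa$ in place of
$\kappa$. Our system is the transpose of the linearization (5.8) of that paper. The
display cannot be kept as printed. Take $r=\mu=\gamma_u=1$, $\gamma_v=0$, $u_d=0$,
$u_0=v_0=1$ and $\mathcal F=\{0\}$. Then $\tilde u=\tilde v=1$ and the multiplier
is $(1-e^{t-T},0)$, whereas the printed equation would require
$-\partial_t\lambda=1$. Also, \cite{BGPR} lists $|\Omega|$ among the arguments of
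the constant in \eqref{bound}. In both proofs that constant depends on $\Omega$ and
$p$ through the Sobolev and maximal regularity constants.
\end{remark}

The proof treats \eqref{KS} as a quadratic equation between two Banach spaces.
Lemma \ref{linear} shows that the derivative with respect to the state is
invertible at \emph{every} point, whether or not that point is a solution. A
quadratic map with this property is injective and open. This gives uniqueness and
differentiability in $f$, and reduces existence to an a priori bound and a weak
limit. The same lemma supplies two steps of that bound, and it solves \eqref{adj}
directly in $X_2\times W_2$. What remains is the mass balance, one scalar energy
inequality, and one use of compactness, in $L^2(Q)$.

The individual devices are not new. Subdividing time is a standard way to perturb
maximal regularity; see \cite{Am,ACFP} for abstract results of this kind. The
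continuity method is classical, and so is the differentiation of the
control-to-state map \cite{Tr}. The midpoint argument for injectivity is familiar
from the quadratic case of the Jacobian conjecture \cite{BCW}. The order of the
estimates in Lemma \ref{apriori}, and the direct method in Section \ref{S4}, follow
\cite{BGPR}.

Section \ref{S2} states the facts that we quote and proves the linear lemma.
Sections \ref{S3}, \ref{S4} and \ref{S5} each prove one of the theorems.

\section{Preliminary results}\label{S2}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of
$L^2(\Omega)$. Constants $C$ depend only on $\Omega$, $T$ and $p$. For an interval
$I=(t_0,t_1)\subset(0,T)$ let $Q_I=I\times\Omega$, and define $W_2(I)$ and $X_q(I)$
as above with $I$ in place of $(0,T)$. For $q\in\{2,p\}$, the spaces of states,
sources and initial values are
\begin{gather*}
E_q(I)=W_2(I)\times X_q(I),\qquad Y_q(I)=L^2(I;(H^1)')\times L^q(Q_I),\\
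Z_q=L^2(\Omega)\times W^{2-2/q,q}(\Omega),
\end{gather*}
with the sum norms. We omit $I$ when $I=(0,T)$.

The only solvability result that we quote concerns two uncoupled Neumann heat
equations. Its first component is Lions' theorem \cite[Chapter XVIII]{DL}. Its
second is maximal $L^q$ regularity \cite[p.~344]{FN}, with no compatibility
condition because $q<3$.

\begin{theorem}\label{heat}
Let $q\in\{2,p\}$, $g\in Y_q(I)$ and $z_0\in Z_q$. There is exactly one
$z\in E_q(I)$ with $\partial_tz-\Delta z=g$ and $z(t_0)=z_0$, and
\[
\|z\|_{E_q(I)}\le C_0\big(\|g\|_{Y_q(I)}+\|z_0\|_{Z_q}\big),
\qquad C_0=C_0(\Omega,T,p).
\]
\end{theorem}

The constant is independent of $I$ because $g$ can be extended by zero to
$(t_0,t_0+T)$. The theorem also shows that $E_p$ is isomorphic to $Y_p\times Z_p$,
and hence reflexive.

We use three standard properties of $W_2$, a space in which $X_q$ is continuously
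embedded. The embedding $W_2\subset L^2(Q)$ is compact (Aubin--Lions,
\cite[p.~58]{Li}). For $w,\varphi\in W_2$, the function $(w,\varphi)$ is absolutely
continuous in time, with derivative
$\langle\partial_tw,\varphi\rangle+\langle\partial_t\varphi,w\rangle$ \cite{DL}.
With $w_-=\min\{w,0\}$, the function $\|w_-\|^2$ is absolutely continuous, with
derivative $2\langle\partial_tw,w_-\rangle$ \cite{Wa}.

Next we record the product estimates. Ladyzhenskaya's inequality
\begin{equation}\label{lady}
\|w\|_{L^4}^2\le C\|w\|\,\|w\|_{H^1},
\end{equation}
squared and integrated over $I$, gives
\begin{equation}\label{L4}
\|U\|_{L^4(Q_I)}+\|\nabla V\|_{L^4(Q_I)}\le C\|(U,V)\|_{E_q(I)} .
\end{equation}
Since $p>2$, we have $H^1\subset L^{2p/(p-2)}$ and $W^{2-2/p,p}\subset L^\infty$.
Multiplication by $a\in L^p(\Omega)$ therefore maps $H^1$ to $L^2$, hence $L^2$ to
$(H^1)'$ by duality, and $W^{2-2/p,p}$ to $L^p$. In each case its norm is at most
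$C\|a\|_{L^p}$. Thus, for $a\in L^p(Q_I)$,
\begin{equation}\label{prod}
\|aU\|_{L^2(I;(H^1)')}+\|aV\|_{L^q(Q_I)}\le C\|a\|_{L^p(Q_I)}\|(U,V)\|_{E_q(I)} .
\end{equation}

\begin{lemma}\label{linear}
Let $a_1,a_2\in L^p(Q)$, $\bb_1,\bb_2\in L^4(Q)^2$ and $c\in L^4(Q)$. For $z=(U,V)$
put
\begin{equation}\label{L}
Lz=\begin{pmatrix}
\partial_tU-\Delta U+\nabla\cdot(U\bb_1+c\nabla V)+a_1U\\[2pt]
\partial_tV-\Delta V+\bb_2\cdot\nabla V+a_2V-U
\end{pmatrix}.
\end{equation}
Suppose that $q=2$, or that $q=p$ and $\bb_2=0$. Then $z\mapsto(Lz,z(0))$ is an
isomorphism from $E_q$ onto $Y_q\times Z_q$. The norm of its inverse is bounded in
terms of $\Omega$, $T$, $p$ and an upper bound for the norms of the coefficients.
\end{lemma}

\begin{proof}
Write $L=\partial_t-\Delta+P$. By \eqref{L4}, \eqref{prod} and H\"older's
inequality, the norm of $P:E_q(I)\to Y_q(I)$ is at most
\[
C\Big(\sum_{i=1,2}\big(\|a_i\|_{L^p(Q_I)}+\|\bb_i\|_{L^4(Q_I)}\big)
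+\|c\|_{L^4(Q_I)}+|Q_I|^{1/q-1/4}\Big).
\]
Here $U\bb_1$, $c\nabla V$ and $\bb_2\cdot\nabla V$ are estimated in $L^2(Q_I)$, and
the last summand comes from the term $-U$ in the second row. So there is
$\delta=\delta(\Omega,T,p)>0$ such that this norm is at most $1/(2C_0)$ whenever
\[
m(I):=\int_{Q_I}\big(1+|a_1|^p+|a_2|^p+|\bb_1|^4+|\bb_2|^4+|c|^4\big)\le\delta .
\]
On such an interval, Theorem \ref{heat} and the Neumann series show that $Lz=g$ has
exactly one solution in $E_q(I)$ with prescribed $z(t_0)\in Z_q$, and that
\[
\|z(t_1)\|_{Z_q}\le\|z\|_{E_q(I)}\le2C_0\big(\|g\|_{Y_q(I)}+\|z(t_0)\|_{Z_q}\big).
\]
Divide $(0,T)$ into at most $1+m((0,T))/\delta$ such intervals and solve on them in
turn. The pieces agree at the endpoints, so they form the unique solution in $E_q$.
Iterating the last inequality bounds its norm.
\end{proof}

\section{Proof of Theorem \ref{T1}}\label{S3}

Write $y=(u,v)$ and $y_0=(u_0,v_0)$, and define
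$G:E_p\times L^p(Q_c)\to Y_p\times Z_p$ by
\[
G(y,f)=\left(\begin{pmatrix}
\partial_tu-\Delta u+\kappa\nabla\cdot(u\nabla v)+(\mu u-r)u\\[2pt]
\partial_tv-\Delta v+(1-f)v-u
\end{pmatrix},\ y(0)\right).
\]
The weak solutions of \eqref{KS} are the nonnegative solutions of $G(y,f)=(0,y_0)$.

\begin{lemma}\label{G}
The map $G$ is a continuous polynomial of degree two, hence smooth, and it is
weakly sequentially continuous. At every point $(y,f)$, the derivative
$D_yG(y,f):E_p\to Y_p\times Z_p$ is an isomorphism.
\end{lemma}

\begin{proof}
By \eqref{L4} and \eqref{prod}, the products $u\nabla v$, $u^2$ and $vf$ come from
bounded bilinear maps with values in $L^2(Q)^2$, $L^2(Q)$ and $L^p(Q)$. The other
terms of $G$ are bounded and linear. Along a weakly convergent sequence
$(y_n,f_n)$, the first factor of each product converges strongly in $L^2(Q)$ and
the second weakly. The products thus converge as distributions to the products of
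the limits. Being bounded, they converge weakly in the three spaces just named.

Finally, $D_yG(y,f)z=(Lz,z(0))$, where $L$ has the coefficients
\begin{equation}\label{coef}
a_1=2\mu u-r,\quad a_2=1-f,\quad\bb_1=\kappa\nabla v,\quad\bb_2=0,\quad c=\kappa u .
\end{equation}
By \eqref{L4} and $p<4$, Lemma \ref{linear} applies with $q=p$.
\end{proof}

\subsection{Existence}

\begin{lemma}\label{apriori}
If $y\in E_p$ satisfies $G(y,f)=(0,y_0)$ with $u_0,v_0\ge0$, then $u,v\ge0$ and
\eqref{bound} holds.
\end{lemma}

\begin{proof}
\textbf{Step 1:} An energy inequality. Let $a\in L^2(Q)$ and $\bb\in L^4(Q)^2$.
Suppose that $w\in L^2(0,T;H^1)$, that $\|w\|^2$ is absolutely continuous on
$[0,T]$, and that
\begin{equation}\label{energy}
\frac12\frac d{dt}\|w\|^2+\|\nabla w\|^2\le(w\bb,\nabla w)+(aw,w).
\end{equation}
By \eqref{lady} and Young's inequality, the right side is at most
\begin{multline*}
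C\|\bb\|_{L^4}\|w\|^{1/2}\|w\|_{H^1}^{3/2}+C\|a\|\,\|w\|\,\|w\|_{H^1}\\
\le\tfrac12\|w\|_{H^1}^2+C\big(\|\bb\|_{L^4}^4+\|a\|^2\big)\|w\|^2 .
\end{multline*}
Gronwall's lemma bounds $w$ in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$, and then
\eqref{lady} gives
\begin{equation}\label{gron}
\|w\|_{L^4(Q)}\le C\|w(0)\|\exp\Big(C\int_Q\big(|a|^2+|\bb|^4\big)\Big).
\end{equation}

\textbf{Step 2:} Signs. Testing the first equation with $w=u$ or with $w=u_-$
gives \eqref{energy} with
\begin{equation}\label{ab}
a=r-\mu u,\qquad\bb=\kappa\nabla v .
\end{equation}
Since $u_-(0)=0$, \eqref{gron} shows that $u\ge0$. Then $(u,v_-)\le0$, so testing
the second equation with $w=v_-$ gives \eqref{energy} with $a=f-1$ and $\bb=0$.
Hence $v\ge0$.

\textbf{Step 3:} Bounds. Here ``bounded'' means bounded by a constant as in
\eqref{bound}. Testing the first equation with $1$ gives
$\frac d{dt}\int_\Omega u+\mu\|u\|^2\le|r|\int_\Omega u$, and therefore
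\[
\mu\|u\|_{L^2(Q)}^2\le e^{|r|T}\int_\Omega u_0 .
\]
The second equation says that $L(0,v)=(0,u)$, where $a_2=1-f$ and the other
coefficients vanish. So Lemma \ref{linear} with $q=2$, together with \eqref{L4},
bounds $\nabla v$ in $L^4(Q)$. The functions \eqref{ab} are now bounded in $L^2(Q)$
and $L^4(Q)$, and \eqref{gron} with $w=u$ bounds $u$ in $L^4(Q)$. Finally, the whole
system says that $Ly=0$, where
\[
a_1=\mu u-r,\quad a_2=1-f,\quad\bb_1=\kappa\nabla v,\quad\bb_2=0,\quad c=0 .
\]
These coefficients are bounded in the norms of Lemma \ref{linear}, and that lemma
with $q=p$ yields \eqref{bound}.
\end{proof}

Fix $f$ and let
\[
\Theta=\{\theta\in[0,1]:\ G(y,f)=(0,\theta y_0)\text{ for some }y\in E_p\}.
\]
This set contains $0$, since $G(0,f)=0$. It is open in $[0,1]$ by Lemma \ref{G} and
the inverse function theorem. It is also closed. Indeed, if
$\theta_n\in\Theta$ and $\theta_n\to\theta$, the corresponding solutions are
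bounded in $E_p$ by Lemma \ref{apriori}. A subsequence converges weakly to some
$y$, and $G(y,f)=(0,\theta y_0)$ by Lemma \ref{G}. Hence $1\in\Theta$. By Lemma
\ref{apriori}, the solution for $\theta=1$ is nonnegative and satisfies
\eqref{bound}.

\subsection{Uniqueness of solution}
Since $G(\cdot,f)$ has degree two,
\[
G(y_1,f)-G(y_2,f)=D_yG\Big(\frac{y_1+y_2}2,f\Big)(y_1-y_2).
\]
The derivative is injective by Lemma \ref{G}, so $G(\cdot,f)$ is injective on
$E_p$. This completes the proof of Theorem \ref{T1}.\qed

\section{Proof of Theorem \ref{T2}}\label{S4}

The set $\mathcal S_{ad}$ is nonempty by Theorem \ref{T1}. Take a minimizing
sequence $(y_n,f_n)$. Either hypothesis bounds $f_n$ in $L^p(Q_c)$, and then
\eqref{bound} bounds $y_n$ in $E_p$. A subsequence converges weakly to some
$(\tilde y,\tilde f)$. We have $\tilde f\in\mathcal F$ because $\mathcal F$ is closed
and convex, and $G(\tilde y,\tilde f)=(0,y_0)$ by Lemma \ref{G}. The components of
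$\tilde y$ are nonnegative, so $(\tilde y,\tilde f)\in\mathcal S_{ad}$. The
functional $J$ is convex and continuous on $E_p\times L^p(Q_c)$, hence weakly lower
semicontinuous. Thus $(\tilde y,\tilde f)$ is a minimizer.\qed

\section{Proof of Theorem \ref{T3}}\label{S5}

\subsection{Lagrange multipliers and their uniqueness}
Let $\tilde s=(\tilde u,\tilde v,\tilde f)$ be a local optimal solution, and let
$\widetilde L$ be the operator \eqref{L} with the coefficients \eqref{coef} taken at
$\tilde s$. As in \cite[Definition 5.2]{BGPR}, a \emph{Lagrange multiplier} is an
element $\xi=(\lambda,\eta)$ of $Y_p'=L^2(0,T;H^1)\times L^{p/(p-1)}(Q)$ such that
\[
J'(\tilde s)(z,F)-\big\langle\xi,\widetilde Lz-(0,F\tilde v)\big\rangle\ge0
\]
for all $z=(U,V)\in E_p$ with $z(0)=0$ and all $F=\theta(f-\tilde f)$ with
$\theta\ge0$ and $f\in\mathcal F$. Taking $z=0$ and $F=0$ in turn, we see that this
is equivalent to \eqref{VI} together with
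\begin{equation}\label{dual}
\langle\xi,\widetilde Lz\rangle
=\int_Q\big(\gamma_u(\tilde u-u_d)U+\gamma_v(\tilde v-v_d)V\big)
\quad\text{for all }z\in E_p\text{ with }z(0)=0 .
\end{equation}
By Lemma \ref{linear}, these $\widetilde Lz$ fill $Y_p$. So at most one $\xi$
satisfies \eqref{dual}.

\subsection{The adjoint system}
Reverse time and exchange the unknowns. For the pair $(\eta,\lambda)(T-t)$, system
\eqref{adj} is an initial value problem for the operator \eqref{L}, with source in
$L^2(Q)^2\subset Y_2$ and with coefficients
\[
a_1=1-\tilde f,\quad a_2=2\mu\tilde u-r,\quad\bb_1=0,\quad
\bb_2=-\kappa\nabla\tilde v,\quad c=\kappa\tilde u,
\]
evaluated at time $T-t$. By Lemma \ref{linear} with $q=2$, system \eqref{adj} has
exactly one solution $\xi=(\lambda,\eta)\in X_2\times W_2\subset Y_p'$.

Let $z=(U,V)\in E_p$ with $z(0)=0$. Test the first equation of \eqref{adj} with $U$
and the second with $V$, add, and integrate by parts in time. All four functions
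belong to $W_2$, and the endpoint terms vanish because $z(0)=0$ and $\xi(T)=0$. The
left side becomes
\begin{multline*}
\int_0^T\Big[\langle\partial_tU,\lambda\rangle
+(\nabla U-\kappa U\nabla\tilde v-\kappa\tilde u\nabla V,\nabla\lambda)
+((2\mu\tilde u-r)U,\lambda)\\
+(\partial_tV-\Delta V+(1-\tilde f)V-U,\eta)\Big]\,dt
=\langle\xi,\widetilde Lz\rangle,
\end{multline*}
where we used $\partial_\n\lambda=\partial_\n V=0$. Thus $\xi$ satisfies
\eqref{dual}.

\subsection{The optimality condition}
Let $S(f)\in E_p$ be the unique solution of $G(y,f)=(0,y_0)$. By Lemma \ref{G} and
the implicit function theorem, $S:L^p(Q_c)\to E_p$ is of class $C^1$. Let
$f\in\mathcal F$, $F=f-\tilde f$ and $z=S'(\tilde f)F$. Differentiating the equation
that defines $S$ gives
\[
\widetilde Lz=(0,F\tilde v),\qquad z(0)=0 .
\]
For $0\le\theta\le1$, the point
$s_\theta=(S(\tilde f+\theta F),\tilde f+\theta F)$ lies in $\mathcal S_{ad}$, and it
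tends to $\tilde s$ in $E_p\times L^p(Q_c)$ as $\theta\to0$. Local optimality and
\eqref{dual} give
\begin{align*}
0\le\frac d{d\theta}J(s_\theta)\Big|_{\theta=0}
&=\langle\xi,\widetilde Lz\rangle+\gamma_f\int_{Q_c}|\tilde f|^{p-2}\tilde fF\\
&=\int_{Q_c}\big(\tilde v\eta+\gamma_f|\tilde f|^{p-2}\tilde f\big)F .
\end{align*}
This is \eqref{VI}. Hence $\xi$ is the unique Lagrange multiplier, and Theorem
\ref{T3} is proved.\qed

\end{document}
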